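# Optimal rates for the numerical approximation of the spectrum in operator preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal A,\mathcal B:H_0^1(\Omega)\to H^{-1}(\Omega)$ represent $-\nabla\cdot(k\nabla u)$ and $-\nabla\cdot(g\nabla u)$ on a polygon $\Omega\subset\mathbb R^2$, with positive continuous scalar coefficients. The spectrum of $\mathcal B^{-1}\mathcal A$ is the range of $r=k/g$. Gergelits, Nielsen and Strakoš showed that, for $r\in C^2$, finite element eigenvalues approach every point of this interval at the rate $O(h)$. On a quasi-uniform mesh with $n$ unknowns this is $O(n^{-1/2})$. We determine the best rate that an $n$-dimensional Galerkin space can have, in the Hausdorff distance and in the worst case over all $r$ whose first and second derivatives are bounded by one.

If the bound must be uniform in $g$, the optimal order is $(\log n)/n$. It is attained by linear Lagrange elements on explicit shape-regular meshes. The matching lower bound holds for every subspace of $H_0^1(\Omega)$.

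If $g\in C^2$ is fixed, as in preconditioning by the Laplacian, the optimal order is $1/n$. It is attained by bilinear elements enriched with locally supported bubble functions that do not depend on the coefficients. The values of $r$ at $n$ fixed points cannot achieve this order, and the proof uses a Fredholm index in their place.

## 1. Introduction.

This paper continues the study of preconditioned elliptic operators in [12, 6, 7, 8]. Let $\Omega\subset\mathbb R^2$ be a bounded, connected, polygonal Lipschitz domain, and let $k$ and $g$ be positive and continuous on $\overline\Omega$. Define $\mathcal A,\mathcal B:H_0^1(\Omega)\to H^{-1}(\Omega)$ by
$$
\langle\mathcal Au,v\rangle=\int_\Omega k\,\nabla u\cdot\nabla v,\qquad
\langle\mathcal Bu,v\rangle=\int_\Omega g\,\nabla u\cdot\nabla v .
$$
We regard $g$ and the ratio $r=k/g$ as the data.

A basis of an $n$-dimensional subspace $V\subset H_0^1(\Omega)$ gives Galerkin matrices $\mathbf A_n$ and $\mathbf B_n$. The eigenvalues of $\mathbf B_n^{-1}\mathbf A_n$ do not depend on the basis, and they lie in the interval $r(\overline\Omega)$. By [8], this interval is the spectrum of $\mathcal B^{-1}\mathcal A$. The Hausdorff distance between the two spectra is therefore
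$$
\operatorname{err}(V;r,g)=\max_{\lambda\in r(\overline\Omega)}\operatorname{dist}\big(\lambda,\operatorname{sp}(\mathbf B_n^{-1}\mathbf A_n)\big).
$$

For $r\in C^2(\overline\Omega)$ put $|r|_2=\max_{\overline\Omega}\max\{|\nabla r|,\|D^2r\|\}$, and define the worst-case error
$$
E(V;g)=\sup\{\operatorname{err}(V;r,g):\ r>0,\ |r|_2\le1\}.
$$
An affine change of the values of $r$ changes both spectra in the same way. Hence $\operatorname{err}(V;r,g)\le E(V;g)\,|r|_2$.

The results of Gergelits, Nielsen and Strakoš [8] give $E(V;g)\le Ch$ for Lagrange elements of mesh width $h$, with $C$ independent of $g$. On a quasi-uniform mesh this bound has the order $n^{-1/2}$. On the other hand, $n$ numbers can approximate an interval with an error of order $1/n$. We ask how much of this difference can be removed by a discretization that is chosen before $r$ is known.

The first part, section 3, keeps the uniformity in $g$. We prove that, as $n\to\infty$,
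$$
\inf_{\dim V\le n}\ \sup_{g}\ E(V;g)\ \asymp\ \frac{\log n}{n}, \tag{1.1}
$$
where $g$ ranges over all positive continuous functions on $\overline\Omega$. The second part, section 4, fixes a positive $g\in C^2(\overline\Omega)$, for example $g=1$. We prove that
$$
\inf_{\dim V\le n}E(V;g)\ \asymp\ \frac1n . \tag{1.2}
$$
Here $\asymp$ means that the quotient of the two sides stays between positive constants. They depend on $\Omega$, and in (1.2) also on $g$. Thus the order of convergence in [8] can be doubled, and uniformity in the preconditioner costs exactly one logarithm.

Throughout, $c$ and $C$ are positive constants that depend only on $\Omega$ and on a fixed triangulation $\mathcal M_0$ of $\Omega$. Since $\Omega$ is a Lipschitz domain, $|r(x)-r(y)|\le C|r|_2|x-y|$ on $\overline\Omega$.

## 2. The linear rate.

We use the following result. Theorem numbers in [8] refer to its version of March 2021.

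**Theorem 2.1** (cf. [8], Theorems 3.1 and 3.2). *Let $k$ and $g$ be positive and continuous on $\overline\Omega$. Then $\operatorname{sp}(\mathcal B^{-1}\mathcal A)=r(\overline\Omega)$. If $V$ is a Lagrange finite element space whose nodal basis functions have the supports $\mathcal T_1,\dots,\mathcal T_n$, then the eigenvalues of $\mathbf B_n^{-1}\mathbf A_n$ can be numbered so that*
$$
\min_{\mathcal T_j}r\le\lambda_j\le\max_{\mathcal T_j}r,\qquad j=1,\dots,n .
$$

The case $g=1$ goes back to [12, 6, 7], and related two-sided bounds are given in [9]. The spectrum for tensor coefficients is determined in [7, 11, 5, 14]. The linear rate follows from Theorem 2.1 by Taylor's formula; see [8, Theorem 2.3 and Corollary 3.3]. We know of no earlier improvement of that rate for the whole spectrum, and of no lower bound valid for all Galerkin spaces beyond the counting bound (4.1) below.

On quasi-uniform meshes the linear rate cannot be improved in general, even in the middle of the spectrum.

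**Proposition 2.2** (Sharpness of the linear rate). *Let $\Omega=(-1,1)^2$, $g=1$ and $k=2+x_1$. Use linear elements on a triangulation that is symmetric about the line $x_1=0$, with no triangle crossing that line. If every triangle contains a disc of radius $\varrho$, then $\mathbf B_n^{-1}\mathbf A_n$ has no eigenvalue in $(2,\,2+2\varrho/3)$.*

*Proof.* Let there be $m$ interior nodes on each side of the line and $m_0$ on it. Every centroid satisfies $|x_1|\ge2\varrho/3$, and gradients are constant on triangles. Apply the min-max principle to the span of the basis functions on one side. This gives $m$ eigenvalues that are at least $2+2\varrho/3$, and $m$ that are at most $2-2\varrho/3$.

The form $\int x_1\nabla u\cdot\nabla v$ vanishes when $u$ and $v$ are both even in $x_1$. The even functions form a space of dimension $m+m_0$, and the odd ones a space of dimension $m$. The null space of the form therefore has dimension at least $m_0$, so the remaining $m_0$ eigenvalues equal $2$. ∎

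## 3. Preconditioning by an arbitrary continuous and positive $g(x)$.

The two theorems of this section give (1.1). We state both before proving them.

**Theorem 3.1** (Upper bound for Lagrange elements). *For every sufficiently large $n$ there is a conforming triangulation of $\Omega$, with all angles at least $c$ and mesh width at most $C\sqrt{(\log n)/n}$, whose linear finite element space $V\subset H_0^1(\Omega)$ satisfies $\dim V\le n$ and*
$$
\operatorname{err}(V;r,g)\le C\,|r|_2\,\frac{\log n}{n}
$$
*for all positive $r\in C^2(\overline\Omega)$ and all positive $g\in C(\overline\Omega)$.*

**Theorem 3.2** (Lower bound for all Galerkin spaces). *Let $n$ be sufficiently large, and let $V\subset H_0^1(\Omega)$ be any subspace with $1\le\dim V\le n$. Then there are positive functions $r,g\in C^\infty(\overline\Omega)$, depending on $V$, such that $|r|_2\le1$ and*
$$
\operatorname{err}(V;r,g)\ge c\,\frac{\log n}{n}.
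$$

### Proof of Theorem 3.1.

By Theorem 2.1, it is enough to resolve each level set of $r$ at one place. We refine along a hierarchy of grids. A level set that avoids the coarse grids lies near a critical point, where less resolution is needed.

**1. The mesh.** Fix an integer $L\ge1$ and put $\delta=4^{-L}$. Refine $\mathcal M_0$ uniformly $\ell$ times by joining edge midpoints, and call the resulting triangles the *cells of level $\ell$*. For $0\le\ell\le L$, let $\Gamma_\ell$ be the union of their edges. This set is a union of at most $C2^\ell$ line segments.

We use the following facts about newest vertex bisection, which hold for a suitable initial labelling of $\mathcal M_0$; see [4, section 2].

- All descendants of the triangles of $\mathcal M_0$ belong to finitely many similarity classes. Those of generation $m$ have disjoint interiors and diameters comparable to $2^{-m/2}$.
- If one repeatedly bisects marked triangles and restores conformity, the final number of triangles is at most $\#\mathcal M_0$ plus $C$ times the total number of marked triangles.

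Start from $\mathcal M_0$. Mark a triangle $T$ whenever, for some $\ell\le L$, it meets $\Gamma_\ell$ and $\operatorname{diam}T>2^\ell\delta$. A segment meets at most $C2^{m/2}$ triangles of generation $m$. The number of triangles ever marked on account of level $\ell$ is therefore at most
$$
C2^\ell\sum_{m:\ 2^{-m/2}\ge c2^\ell\delta}2^{m/2}\le C/\delta .
$$
So the process stops at a conforming triangulation $\mathcal M$ with at most $CL4^L$ triangles.

A triangle of $\mathcal M$ either meets $\Gamma_L$ or lies in a cell of level $L$. In both cases its diameter is at most $C2^{-L}$. With the convention $\Gamma_{L+1}=\overline\Omega$, we obtain
$$
T\in\mathcal M,\quad T\cap\Gamma_\ell\ne\emptyset\quad\Longrightarrow\quad\operatorname{diam}T\le C2^\ell\delta,\qquad 0\le\ell\le L+1. \tag{3.1}
$$

Finally, divide each $T\in\mathcal M$ into nine congruent triangles, and let $V$ be the linear finite element space on this mesh. The centroid of $T$ is now a node, and its basis function is supported in $T$. By Theorem 2.1, each interval $r(T)$ contains an eigenvalue, whatever $g$ is.

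**2. The error.** Let $|r|_2\le1$, $\lambda\in r(\overline\Omega)$ and $f=r-\lambda$. Let $\ell\le L+1$ be the smallest index for which $f$ has a zero $x\in\Gamma_\ell$. We claim that
$$
|\nabla f(x)|\le C2^{-\ell}. \tag{3.2}
$$
This is clear for $\ell=0$. If $\ell\ge1$, then $x$ lies inside a cell of level $\ell-1$ on whose boundary $f$ has no zero. So $f$ has a constant sign on that boundary, say positive. Since $f(x)=0$, the minimum of $f$ over the cell is attained at an interior point $z$. Then $\nabla f(z)=0$ and $|x-z|\le C2^{-\ell}$, which gives (3.2).

Let $T\in\mathcal M$ contain $x$. By (3.1), (3.2) and Taylor's formula,
$$
\max_T|f|\le C2^{-\ell}\,2^\ell\delta+C(2^\ell\delta)^2\le C\delta .
$$
Hence some eigenvalue is within $C\delta$ of $\lambda$. We have $\dim V\le CL4^L$. Taking the largest $L$ for which this bound is at most $n$ gives $\delta\le C(\log n)/n$. ∎

### Proof of Theorem 3.2.

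The main step is a statement about finite sets of points.

**Lemma 3.3.** *Let $n$ be sufficiently large, and let $X\subset\mathbb R^2$ have at most $n$ points. Then there is $f\in C^\infty(\mathbb R^2)$ that has a zero in $\Omega$ and satisfies*
$$
|f|_2\le C,\qquad |f(x)|\ge c\,\frac{\log n}{n}\quad\text{for all }x\in X .
$$

The question resembles Danzer's problem, in which convex sets of a given area are to be hit, and for which a construction of Bambah and Woods [2] also loses a logarithm. The sets $\{|f|<\delta\}$ are not convex, and we use the freedom to bend them.

*Proof.* Fix a disc $B(x_0,3t_1)\subset\Omega$. Let $\delta>0$ be so small that $t_0=20\sqrt\delta<t_1$. Consider the functions
$$
q(x)=|x-a|^2-t^2,\qquad (a,t)\in B(x_0,t_1)\times[t_0,t_1].
$$
Give the parameters the measure $d\mu=da\,dt/t$. Its total mass is $\pi t_1^2\log(t_1/t_0)$.

Call $(a,t)$ *bad* if there are $x,x'\in X$ such that
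$$
|x-x'|\le\sqrt\delta,\qquad |q(x)|\le4\delta,\qquad |q(x')|\le4\delta, \tag{3.3}
$$
and, in addition,
$$
|x-x'|>\sqrt\delta/4\qquad\text{or}\qquad |q(x)-q(x')|>\delta . \tag{3.4}
$$
In steps 1 and 2 we show that the bad parameters have measure at most $C\delta n$.

**1. Localization.** For $w\in\sqrt\delta\,\mathbb Z^2$ put
$$
Y_w=\{(x-w)/\sqrt\delta:\ x\in X,\ |x-w|\le2\sqrt\delta\}.
$$
Then $\sum_w\#Y_w\le25n$. Every pair in (3.3) corresponds to a pair $y,y'$ in a single $Y_w$.

Fix $w$ and change the parameters to
$$
\xi=2(w-a)/\sqrt\delta,\qquad v=(|w-a|^2-t^2)/\delta .
$$
A direct computation gives
$$
\frac{q(w+\sqrt\delta\,y)}{\delta}=v+\xi\cdot y+|y|^2,\qquad
|\xi|^2-4v=\frac{4t^2}{\delta}\ge1600,\qquad
d\mu=\frac{\delta\,dv\,d\xi}{2(|\xi|^2-4v)} .
$$

Suppose that $y,y'\in Y_w$ make $(a,t)$ bad. Then $|v+\xi\cdot y|\le8$ and $|v+\xi\cdot y'|\le8$, so $|v|\le2|\xi|+8$. It follows that $|\xi|>35$ and $4|v|\le|\xi|^2/2$. On these parameters we therefore have $d\mu\le\delta|\xi|^{-2}dv\,d\xi$.

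Put $e=y-y'$. Since $\big||y|^2-|y'|^2\big|\le4|e|$, condition (3.4) implies that $|e|\ge1/8$ or $|\xi\cdot e|\ge1/2$. Hence one of the four vectors $\zeta\in\{(\pm1,0),(0,\pm1)\}$ satisfies
$$
|(\xi+\zeta)\cdot e|=|\xi\cdot e|+\max\{|e_1|,|e_2|\}\ge\tfrac1{12}.
$$
For this $\zeta$, the point $(v,\xi+\zeta)$ belongs to
$$
S_w=\Big\{(v,\xi):\ \exists\,y,y'\in Y_w\ \text{with}\ |v+\xi\cdot y|\le10,\ |v+\xi\cdot y'|\le10,\ |\xi\cdot(y-y')|\ge\tfrac1{12}\Big\}.
$$
Since $|\xi|^{-2}\le4|\xi+\zeta|^{-2}$, we conclude that
$$
\mu(\text{bad})\le16\,\delta\sum_w\int_{S_w}\frac{dv\,d\xi}{|\xi|^2}. \tag{3.5}
$$

**2. Counting gaps.** Write $\xi=s\omega$ with $s>0$ and $|\omega|=1$. Let $p_1\le\dots\le p_m$ be the numbers $\omega\cdot y$, $y\in Y_w$, and let $\gamma_i=p_{i+1}-p_i$. If $(v,\xi)\in S_w$, then the gaps between $\omega\cdot y$ and $\omega\cdot y'$ add up to at least $1/(12s)$. Each of these gaps satisfies $|v+sp_i|\le10$ and $s\gamma_i\le20$. Thus
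$$
\mathbf 1_{S_w}(v,s\omega)\le12\sum_{i=1}^{m-1}s\gamma_i\;\mathbf 1\{|v+sp_i|\le10\}\;\mathbf 1\{s\gamma_i\le20\}.
$$
We have $|\xi|^{-2}d\xi=s^{-1}ds\,d\omega$. For fixed $\omega$, each term with $\gamma_i>0$ has the integral $20\,\gamma_i\,(20/\gamma_i)=400$ with respect to $s^{-1}dv\,ds$, whatever the size of the gap. The integral in (3.5) is therefore at most $C\,\#Y_w$, and $\mu(\text{bad})\le C\delta n$.

Now take $\delta=c(\log n)/n$ with a small $c$. For large $n$, the total mass of $\mu$ is at least $\frac13\pi t_1^2\log n$, which exceeds $C\delta n$. Fix a pair $(a,t)$ that is not bad.

**3. Bending the level set.** Let $Z$ be a maximal subset of $\{x\in X:|q(x)|<\delta\}$ whose points are more than $\sqrt\delta$ apart. Choose a smooth function $\psi$ with $0\le\psi\le1$ that equals $1$ for $|y|\le1/4$ and is supported in $|y|<1/2$. Put
$$
f(x)=q(x)+3\delta\sum_{z\in Z}\psi\big((x-z)/\sqrt\delta\big).
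$$
The terms of the sum have disjoint supports, so $0\le f-q\le3\delta$ and $|f|_2\le C$. Moreover, $f(a)<0$, while $f>0$ on the circle $|x-a|=3t_1/2$. Hence $f$ has a zero in $\Omega$.

For $x\in X$ there are three cases.

- If $|q(x)|>4\delta$, then $|f(x)|>\delta$.
- If $|q(x)|\le4\delta$ and $|x-z|\le\sqrt\delta$ for some $z\in Z$, then the pair $x,z$ satisfies (3.3), so it violates (3.4). Thus $|x-z|\le\sqrt\delta/4$ and $q(x)>-2\delta$. This gives $f(x)=q(x)+3\delta>\delta$.
- Otherwise $f(x)=q(x)$, and $|q(x)|\ge\delta$ by the maximality of $Z$. ∎

The next lemma shows that a suitable $g$ reduces any Galerkin space to point evaluations.

**Lemma 3.4.** *Let $V\subset H_0^1(\Omega)$ satisfy $1\le\dim V\le n$, and let $\varepsilon>0$. There is a set $X\subset\overline\Omega$ of at most $n$ points with the following property. For each positive $r$ with $|r|_2\le1$ there is a positive $g\in C^\infty(\overline\Omega)$ for which all Galerkin eigenvalues lie within $2\varepsilon$ of $r(X)$.*

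*Proof.* Take a finite, nonnegative, smooth partition of unity on $\overline\Omega$. Make its supports so small that every $r$ with $|r|_2\le1$ varies by at most $\varepsilon$ on each of them.

Put $V_0=V$. If $V_{l-1}\ne\{0\}$, choose a member $\chi_l$ of the partition such that $\chi_l\nabla u\neq0$ for some $u\in V_{l-1}$. Define
$$
V_l=\{u\in V_{l-1}:\chi_l\nabla u=0\ \text{a.e.}\},
$$
and choose $W_l$ with $V_{l-1}=W_l\oplus V_l$. After $m\le n$ steps we reach $V_m=\{0\}$, so $V=W_1\oplus\dots\oplus W_m$. Choose $x_l\in\overline\Omega\cap\operatorname{supp}\chi_l$ and let $X=\{x_1,\dots,x_m\}$.

For $\eta>0$ put
$$
g_\eta=\eta^{2m+2}+\sum_{l=1}^m\eta^{2l}\chi_l ,
$$
and write $u\in V$ as $u=\sum_j\eta^{-j}w_j$ with $w_j\in W_j$. Since $\chi_l\nabla w_j=0$ for $j>l$,
$$
\int_\Omega rg_\eta|\nabla u|^2=\sum_l\int_\Omega r\chi_l\Big|\sum_{j\le l}\eta^{l-j}\nabla w_j\Big|^2+\int_\Omega r\Big|\sum_j\eta^{m+1-j}\nabla w_j\Big|^2 .
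$$
As $\eta\to0$, this quadratic form in $(w_1,\dots,w_m)$ tends to $\sum_l\int r\chi_l|\nabla w_l|^2$. The same holds with $1$ in place of $r$, and that limit is positive definite because $W_l\cap V_l=\{0\}$.

The Galerkin eigenvalues therefore converge to those of a block diagonal pencil. By the Rayleigh quotient, the eigenvalues of the $l$-th block are within $\varepsilon$ of $r(x_l)$. It remains to take $g=g_\eta$ with $\eta$ small. ∎

To prove Theorem 3.2, let $X$ be given by Lemma 3.4 and then let $f$ be given by Lemma 3.3. After division by a constant, $|f|_2\le1$ and $|f|\ge c_1(\log n)/n$ on $X$. The constant $c_1$ does not depend on $X$, so we may choose $\varepsilon=c_1(\log n)/(4n)$ at the start.

Put $r=\lambda+f$, with $\lambda$ so large that $r>0$ on $\overline\Omega$. Then $\lambda\in r(\overline\Omega)$. For the function $g$ of Lemma 3.4, every eigenvalue is at distance at least $c_1(\log n)/(2n)$ from $\lambda$. ∎

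## 4. Preconditioning by the Laplacian or by a fixed $g(x)\in C^2$.

The intervals of radius $\operatorname{err}(V;r,g)$ around the eigenvalues cover $r(\overline\Omega)$. Hence, for all coefficients and all $V$,
$$
\operatorname{err}(V;r,g)\ge\frac{\max r-\min r}{2\dim V}. \tag{4.1}
$$
Together with the next theorem, this gives (1.2).

**Theorem 4.1** (Removal of the logarithm). *For each $N\ge1$ there is a space $V_N\subset H_0^1(\Omega)$ of dimension $n\asymp N^2$ such that*
$$
\operatorname{err}(V_N;r,g)\le C\,\frac{\|g\|_{C^2(\overline\Omega)}}{\min_{\overline\Omega}g}\,\frac{|r|_2}{n}
$$
*for all positive $r,g\in C^2(\overline\Omega)$. The space consists of continuous, piecewise mapped polynomials of fixed degree on a quadrilateral mesh of width at most $C/N$. It contains the bilinear elements on that mesh. It has a basis with supports of diameter at most $C/N$, in which $\mathbf A_n$ and $\mathbf B_n$ have at most $C$ nonzero entries per row.*

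By Lemma 3.3, such a bound cannot be obtained by pairing the eigenvalues with the values of $r$ at $n$ fixed points, even for $g=1$. We derive it from a theorem about periodic sequences.

For $w:\mathbb Z^2\to\mathbb R$, let $S_1w(j)=w(j_1+1,j_2)$ and $S_2w(j)=w(j_1,j_2+1)$. Put $\Delta_\alpha=S_\alpha-I$ and
$$
D_1=\tfrac12(S_1-S_1^{-1}),\qquad D_2=\tfrac12(S_2-S_2^{-1}),\qquad D_3=I-\tfrac12(S_1+S_1^{-1}+S_2+S_2^{-1}).
$$
On $e^{\mathrm i\theta\cdot j}$ these three operators act as multiplication by $\mathrm id_1$, $\mathrm id_2$ and $d_3$, where
$$
d(\theta)=(\sin\theta_1,\ \sin\theta_2,\ 1-\cos\theta_1-\cos\theta_2),\qquad
|d|^2=1+2(1-\cos\theta_1)(1-\cos\theta_2)\in[1,9]. \tag{4.2}
$$
We identify $M$-periodic sequences with functions on $\mathbb Z_M^2$ and use the Euclidean inner product. Define
$$
\mathcal E_M=\{w:\mathbb Z_M^2\to\mathbb R^3:\ D_1w_1+D_2w_2+D_3w_3=0\}.
$$

**Theorem 4.2** (Absence of large gaps). *Let $F:\mathbb Z_M^2\to\mathbb R$ satisfy $|\Delta_\alpha\Delta_\beta F|\le\varepsilon$ for $\alpha,\beta\in\{1,2\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal E_M$. Then every $\lambda\in[\min F,\max F]$ lies within $C\varepsilon$ of an eigenvalue of the operator $w\mapsto\Pi(Fw)$ on $\mathcal E_M$. The constant $C$ is absolute.*

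The gaps between the values of $F$ can be as large as its first differences. The gaps between the eigenvalues are controlled by the second differences.

The proof is given in the Appendix, and its ingredients come from the theory of the quantum Hall effect. The vector $d$ is, up to signs, that of the model of Qi, Wu and Zhang [15]. Spaces such as $\mathcal E_M$ are known as Euler bands. Their description by a local constraint, and their splitting into two bands with opposite Chern numbers, appear for example in [16]. The idea that a nonzero index excludes a spectral gap goes back to Laughlin's flux argument [10]. We need a quantitative form of it that is uniform up to the extreme values of $F$.

### Proof of Theorem 4.1.

Write $h=1/N$ and $\|u\|=\|\nabla u\|_{L^2(\Omega)}$, and let $\|u\|_R$ be the same quantity on a cell $R$.

**1. The mesh.** Join the centroid of each triangle of $\mathcal M_0$ to the midpoints of its edges. This divides $\Omega$ into convex quadrilaterals, which we call *patches*. Each patch is the image of $[-1,1]^2$ under a bilinear diffeomorphism.

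Divide $[-1,1]^2$ into $N^2$ rectangles by the lines $x_\alpha=\cos(\pi l/N)$, $0\le l\le N$. These points are symmetric about $0$, so the images of the rectangles form a conforming mesh of $\Omega$. Let $Q_N\subset H_0^1(\Omega)$ be the space of mapped bilinear elements on it.

On each patch we work in the coordinates of the square. There $\nabla u\cdot\nabla v\,dx$ becomes $\nabla u\cdot G\nabla v\,dx$, with a smooth, symmetric, uniformly positive definite matrix $G$.

**2. The bubbles.** Let $L_m$ be the Legendre polynomials, and put $\beta_m=L_{2m+2}-L_{2m}$. The sixteen products $\beta_m(x_1)\beta_{m'}(x_2)$, $1\le m,m'\le4$, vanish on the boundary of $[-1,1]^2$. They are even and $L^2$-orthogonal to affine functions. Scale them to a rectangle $R$ with centre $z_R$, extend them by zero, and denote their span by $\mathcal P_R$.

For $f\in C^2(\overline\Omega)$, $b,b'\in\mathcal P_R$ and $v\in Q_N$, we claim that
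$$
\Big|\int_Rf\,\nabla b\cdot G\nabla v\Big|\le Ch^2\|f\|_{C^2}\|b\|\,\|v\|_R, \tag{4.3}
$$
$$
\Big|\int_R(f-f(z_R))\,\nabla b\cdot G\nabla b'\Big|\le Ch^2\|f\|_{C^2}\|b\|\,\|b'\|. \tag{4.4}
$$

For (4.3), replace $fG$ by its Taylor polynomial $G_1$ of degree one at $z_R$. The error is within the stated bound. The remaining integral is $-\int_Rb\,\nabla\cdot(G_1\nabla v)$, and it vanishes because $\nabla\cdot(G_1\nabla v)$ is affine.

For (4.4), replace $(f-f(z_R))G$ by $(\nabla f(z_R)\cdot(x-z_R))\,G(z_R)$. The error is again within the bound, and the remaining integrand is odd about $z_R$. Neither argument depends on the aspect ratio of $R$.

**3. The space.** Fix a patch and put $M=2N$. To $j\in\mathbb Z_M^2$ assign the rectangle
$$
R(j)=\{(\cos s_1,\cos s_2):\ \pi j_\alpha/N\le s_\alpha\le\pi(j_\alpha+1)/N\}.
$$
Each rectangle arises from exactly four indices. Choose a basis of $\mathcal P_R$ that is orthonormal with respect to $\|\cdot\|$, and give four of its members to each of these indices. This produces an orthonormal family $b_{j,\alpha}\in\mathcal P_{R(j)}$, $j\in\mathbb Z_M^2$, $1\le\alpha\le4$. Define
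$$
W=\Big\{\sum_{j,\alpha}w_\alpha(j)\,b_{j,\alpha}:\ (w_1,w_2,w_3)\in\mathcal E_M,\ w_4\text{ arbitrary}\Big\}.
$$
Since $d$ never vanishes, $\dim W=3M^2$. Let $V_N$ be the sum of $Q_N$ and the spaces $W$ of all patches. The sum is direct, because bubbles vanish on mesh edges. Hence $\dim V_N\asymp N^2$.

To obtain a local basis, map $y:\mathbb Z_M^2\to\mathbb R^3$ to
$$
w=\big(D_2y_3-D_3y_2,\ \ D_3y_1-D_1y_3,\ \ D_1y_2-D_2y_1,\ \ D_1^Ty_1+D_2^Ty_2+D_3^Ty_3\big).
$$
The $D_\alpha$ commute, so the first three components lie in $\mathcal E_M$. Lagrange's identity gives $|\hat w(\theta)|=|d(\theta)|\,|\hat y(\theta)|$ for the discrete Fourier transforms. The map is therefore injective, and by dimension it parametrizes $W$.

The images of the coordinate vectors form a basis of $W$. Each is supported in one rectangle and its neighbours, and each rectangle carries a bounded number of them. Together with the nodal basis of $Q_N$, they give the basis described in the theorem.

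**4. The error.** For bounded $N$ the estimate follows from $\max r-\min r\le C|r|_2$, so we assume that $N$ is large. Let $\lambda\in r(\overline\Omega)$ and put
$$
f=k-\lambda g=g(r-\lambda),\qquad \varepsilon=h^2\|f\|_{C^2}\le Ch^2\|g\|_{C^2}|r|_2 .
$$
Choose a closed patch on which $f$ has a zero, and set $F(j)=f(z_{R(j)})$. The centres are
$$
z_{R(j)}=\cos\frac{\pi}{2N}\,\Big(\cos\frac{\pi(j_1+1/2)}{N},\ \cos\frac{\pi(j_2+1/2)}{N}\Big).
$$
Thus $F$ samples a $C^2$ function on a grid of spacing $\pi h$, and $|\Delta_\alpha\Delta_\beta F|\le C\varepsilon$.

The periodic function $f(\cos s_1,\cos s_2)$ has a nonpositive minimum, and its gradient vanishes there. At a nearest sampling point its value is at most $C\varepsilon$. The factor $\cos(\pi/2N)$ changes that value by at most $C\varepsilon$. Hence $\min F\le C\varepsilon$, and likewise $\max F\ge-C\varepsilon$.

Theorem 4.2 now gives a unit vector $w\in\mathcal E_M$ with
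$$
\Pi(Fw)=\tau w,\qquad|\tau|\le C\varepsilon .
$$
Put $u=\sum_j\sum_{\alpha\le3}w_\alpha(j)b_{j,\alpha}$. Then $u\in V_N$ and $\|u\|=1$.

Write an arbitrary $v\in V_N$ as $v_1+v_2$, with $v_1\in Q_N$ and $v_2$ a sum of bubbles. By (4.3) with $f=1$, the energy inner product of $v_1$ and $v_2$ is at most $Ch^2\|v_1\|\|v_2\|$ in absolute value. For large $N$ this gives $\|v_1\|+\|v_2\|\le2\|v\|$.

Let $w'\in\mathcal E_M$ consist of the first three coefficient sequences of $v_2$ on the chosen patch. Summing (4.3) and (4.4) over the rectangles gives
$$
|\langle(\mathcal A-\lambda\mathcal B)u,v\rangle|\le|(Fw,w')|+C\varepsilon(\|v_1\|+\|v_2\|)\le C\varepsilon\|v\|,
$$
because $(Fw,w')=\tau(w,w')$. In the norm induced by $\mathcal B$, this implies
$$
|\langle(\mathcal A-\lambda\mathcal B)u,v\rangle|\le\frac{C\varepsilon}{\min g}\,\|u\|_{\mathcal B}\|v\|_{\mathcal B}\qquad\text{for all }v\in V_N .
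$$
The discretized operator is self-adjoint in the $\mathcal B$-inner product, so it has an eigenvalue within $C\varepsilon/\min g$ of $\lambda$. ∎

## 5. Conclusions and further work.

For scalar coefficients on a polygon, with ratios $r$ satisfying $|r|_2\le1$, the best worst-case error of an $n$-dimensional Galerkin space has the order $(\log n)/n$ when $g$ is arbitrary. It has the order $1/n$ when $g\in C^2$ is fixed. In the first case, the localization theorem of [8] yields the optimal order once the mesh is chosen suitably. In the second case, the eigenvalues can fill the spectrum more densely, in the worst case over $r$, than the values of $r$ at any fixed set of nodes.

Three questions remain open.

- The spaces of Theorem 4.1 are not full Lagrange spaces, and their meshes are anisotropic near the edges of the patches. Can Lagrange elements reach the order $1/n$ for $g=1$?
- The function $g$ in Lemma 3.4 may have a very large contrast. Is the logarithm still necessary for continuous $g$ with $1\le g\le2$?
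- The proof of Lemma 3.3 controls only two derivatives of $f$. Is the logarithm still necessary if higher derivatives are bounded?

## Appendix A. Gaps in the spectrum of a compressed multiplication operator.

We prove Theorem 4.2. All spaces are complexified, which does not change the eigenvalues. All constants are absolute, and functions on $\mathbb Z^2$ also denote the corresponding multiplication operators.

For $z\in\mathbb Z^2$, identify $\mathbb Z^2$ with a subset of $\mathbb C$ and put
$$
U_z(j)=\frac{j-z}{|j-z|}\quad(j\neq z),\qquad U_z(z)=1,\qquad\rho_z(j)=1+|j-z| .
$$
We use the following index theorem.

**Theorem A.1** (cf. [3, 1] and [13, Chapter 6]). *Let $p$ be a smooth map from $\mathbb R^2/2\pi\mathbb Z^2$ to the orthogonal projections of $\mathbb C^m$. Let $P$ be the convolution operator on $\ell^2(\mathbb Z^2;\mathbb C^m)$ with the symbol $p$. Then $PU_zP$ is a Fredholm operator on $\operatorname{Ran}P$. Up to sign, its index is the first Chern number of the bundle $\operatorname{Ran}p$.*

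We also use the Schur test in the following form. An operator on $\ell^2(\mathbb Z^2;\mathbb C^3)$ whose kernel is bounded by $\gamma(1+|i-j|)^{-3}$ has norm at most $C\gamma$. If the kernel is invariant under simultaneous shifts by $M\mathbb Z^2$, the same bound holds on $M$-periodic sequences. The kernel of a convolution with a smooth symbol decays faster than any power.

### Proof of Theorem 4.2.

We may assume that $\varepsilon>0$. Extend $F$ periodically to $\mathbb Z^2$ and put $\nabla F=(\Delta_1F,\Delta_2F)$. Summation of second differences gives
$$
|F(i)-F(j)-\nabla F(j)\cdot(i-j)|\le C\varepsilon|i-j|^2 . \tag{A.1}
$$
Each $\Delta_\alpha F$ has mean zero over a period, so
$$
|F(i)-F(j)|\le C\varepsilon M|i-j| . \tag{A.2}
$$
For bounded $M$, this gives $\max F-\min F\le C\varepsilon$ and proves the theorem. We therefore assume that $M$ is large.

**1. Splitting of $\mathcal E_M$.** Multiplication by $\operatorname{diag}(\mathrm i,\mathrm i,1)$ is unitary and commutes with $F$. It transforms the constraint defining $\mathcal E_M$ into $\nu(\theta)\cdot\hat w(\theta)=0$, where $\nu=d/|d|$. We work with this form of the constraint.

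Locally in $\theta$, choose a smooth, positively oriented, real orthonormal frame $(e_1,e_2,\nu)$. Put
$$
e=(e_1+\mathrm ie_2)/\sqrt2,\qquad p=ee^* .
$$
A change of frame multiplies $e$ by a phase, so $p$ is globally defined and smooth. With $\bar p=\bar e\,e^T$ we have $p+\bar p=I-\nu\nu^T$. The identity $e^Te=0$ and its derivative $e^T\partial_\alpha e=0$ give
$$
\bar p\,p=0,\qquad\bar p\,\partial_\alpha p=0,\quad\alpha=1,2. \tag{A.3}
$$

Let $P$ and $P'$ be the convolutions on $\mathbb Z^2$ with the symbols $p$ and $\bar p$. Let $P_0$ and $P_0'$ be their actions on $M$-periodic sequences. Then $\Pi=P_0+P_0'$.

In the kernel $\sum_lP'(i,l)F(l)P(l,j)$ of $P'FP$, expand $F(l)$ about $j$ by (A.1). The constant and linear terms vanish by (A.3). The Schur test, applied to the remainder, gives
$$
\|P_0'FP_0\|\le C\varepsilon . \tag{A.4}
$$

By (4.2), the point $(0,0,-1)$ has the single preimage $\theta=0$ under $\nu$, and this preimage is regular. So $\nu$ has degree $\pm1$. Up to complex conjugation, $\operatorname{Ran}p$ is the pull-back under $\nu$ of the tangent bundle of the sphere, viewed as a complex line bundle. Its Chern number is therefore $\pm2$, and Theorem A.1 gives
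$$
\operatorname{ind}(PU_zP)\neq0 . \tag{A.5}
$$

**2. Estimates at an extremum.** Let $z$ be a point where $F$ attains its minimum or its maximum, and write $U=U_z$ and $\rho=\rho_z$. The forward and backward differences of $F$ at $z$ have weakly opposite signs and differ by at most $\varepsilon$. Hence $|\Delta_\alpha F(z)|\le\varepsilon$, and so $|\nabla F|\le C\varepsilon\rho$. With (A.1) we obtain
$$
|F(i)-F(j)|\le C\varepsilon\rho(j)|i-j|^2,\qquad|F(j)-F(z)|\le C\varepsilon\rho(j)^2 .
$$
We also have $|U(i)-U(j)|\le4|i-j|/\rho(j)$ and $\rho(i)\le\rho(j)(1+|i-j|)$. The Schur test now yields
$$
\|[P,F]\rho^{-1}\|+\|(F-F(z))P\rho^{-2}\|\le C\varepsilon,\qquad
\|\rho[U,P]\|+\|[U,P]\rho\|\le C . \tag{A.6}
$$
These bounds also hold with $U^*$ in place of $U$.

Let $H=PFP$, acting on $\operatorname{Ran}P$. Since $F$ and $U$ commute,
$$
[H,PUP]=PU(I-P)FP-PF(I-P)UP .
$$
The last term equals $P[P,F]\rho^{-1}\cdot\rho[U,P]P$. The other term is the adjoint of the same expression with $U^*$. Thus (A.6) gives
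$$
\|[H,PUP]\|+\|[H,PU^*P]\|\le C\varepsilon . \tag{A.7}
$$

**3. The index excludes a gap.** Let $a$ be a minimum point and $b$ a maximum point of $F$, so that $F(a)\le\lambda\le F(b)$. Suppose that
$$
\eta=\operatorname{dist}(\lambda,\operatorname{sp}H)>\varepsilon .
$$
Let $Q_-$ and $Q_+$ be the spectral projections of $H$ below and above $\lambda$. Then $P=Q_-+Q_+$.

Let $U$ be any of $U_a,U_b,U_a^*,U_b^*$. The operator $X=Q_+UQ_-$ satisfies $HX-XH=Y$, where $Y=Q_+[H,PUP]Q_-$. Therefore
$$
X=\int_0^\infty e^{-t(H-\lambda)}\,Y\,e^{t(H-\lambda)}\,dt,\qquad\|X\|\le\frac{\|Y\|}{2\eta}.
$$
Using (A.7) and taking adjoints, we get
$$
\|Q_+UQ_-\|+\|Q_-UQ_+\|\le C\varepsilon/\eta . \tag{A.8}
$$

On $\operatorname{Ran}Q_+$ we have $H-F(a)\ge\eta$. By (A.6),
$$
\|\rho_a^{-1}Q_+\|^2\le\|Q_+\rho_a^{-2}\|\le\eta^{-1}\|(F-F(a))P\rho_a^{-2}\|\le C\varepsilon/\eta ,
$$
and consequently
$$
\|(I-P)U_aQ_+\|\le\|[U_a,P]\rho_a\|\,\|\rho_a^{-1}Q_+\|\le C\sqrt{\varepsilon/\eta}.
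$$
The same argument applies to $b$ and $Q_-$, because $F(b)-H\ge\eta$ on $\operatorname{Ran}Q_-$. Together with (A.8), this gives
$$
\|(I-Q_+)U_aQ_+\|\le\sigma,\qquad\|(I-Q_-)U_bQ_-\|\le\sigma,\qquad\sigma=C\sqrt{\varepsilon/\eta}, \tag{A.9}
$$
and likewise for $U_a^*$ and $U_b^*$.

Assume that $\sigma<1/3$, and consider $T=Q_+U_aQ_++Q_-U_bQ_-$ on $\operatorname{Ran}P$. Since $U_a$ and $U_b$ are unitary, (A.9) shows that $T$ and $T^*$ are both bounded below by $1-\sigma$. So $T$ is invertible, with $\|T^{-1}\|\le(1-\sigma)^{-1}$. The operator
$$
PU_aQ_++PU_bQ_-=PU_aP+P(U_b-U_a)Q_-
$$
differs from $T$ by at most $2\sigma<1-\sigma$ in norm, so it is also invertible.

The function $U_b-U_a$ tends to zero at infinity, so it defines a compact operator. Hence $PU_aP$ has index zero, which contradicts (A.5). It follows that $\sigma\ge1/3$, and in every case
$$
\operatorname{dist}(\lambda,\operatorname{sp}H)\le C\varepsilon . \tag{A.10}
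$$

**4. Return to periodic sequences.** The operators $P$ and $F$ commute with shifts by $M\mathbb Z^2$. For $\varphi\in[-\pi/M,\pi/M]^2$, let $P_\varphi$ be the projection on $\ell^2(\mathbb Z_M^2;\mathbb C^3)$ with the symbol $p(\theta+\varphi)$, $\theta\in(2\pi/M)\mathbb Z^2$. By the Floquet decomposition, $\operatorname{sp}H$ is the union over $\varphi$ of the spectra of $P_\varphi FP_\varphi$ on $\operatorname{Ran}P_\varphi$.

By (A.10), there are $\varphi$, a number $\tau$ with $|\tau-\lambda|\le C\varepsilon$, and a unit vector $\psi=P_\varphi\psi$ such that $P_\varphi(F-\tau)\psi=0$. The smoothness of $p$, (A.2) and the Schur test give
$$
\|P_\varphi-P_0\|\le C/M,\qquad\|[P_\varphi,F]\|+\|[P_0,F]\|\le C\varepsilon M .
$$
In particular, $\|P_0\psi\|\ge1/2$ for large $M$. Moreover,
$$
P_0(F-\tau)P_0\psi=P_0(I-P_\varphi)\cdot(I-P_\varphi)FP_\varphi\psi\ -\ P_0F(I-P_0)\cdot(I-P_0)P_\varphi\psi .
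$$
Each term on the right has one factor of norm at most $C/M$ and one of norm at most $C\varepsilon M$. Adding (A.4), we obtain
$$
\|\Pi(F-\tau)P_0\psi\|\le C\varepsilon\,\|P_0\psi\| .
$$
The operator $\Pi F$ is self-adjoint on $\mathcal E_M$, and $P_0\psi$ is a nonzero vector in $\mathcal E_M$. So $\Pi F$ has an eigenvalue within $C\varepsilon$ of $\tau$, and hence within $C\varepsilon$ of $\lambda$. ∎
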